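# Vector-valued Privacy-Preserving Average Consensus with Public Weights: An Arboricity Threshold under Collusion and Eavesdropping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents can conceal $d$-dimensional initial states during average consensus by appending $d'$ secret virtual entries. This paper determines how $d'$ must grow with $d$ when the edge weights are public. The guarantee is individual: no linear function of an agent's initial vector can be inferred if the agent has $k$ legitimate neighbors, even when all other agents collude and every link except those $k$ is overheard. On every fixed connected graph with at least $k+2$ agents, the least $d'$ is $rd+O(1)$, where

$$r=\max_{\emptyset\ne U\subseteq V}\frac{|E(U)|-k(|U|-1)}{k|U|}.$$

Hence $d'$ can stay bounded exactly when the graph has arboricity at most $k$, and then $k$ virtual entries suffice for every $d$. On a regular graph, this means that a strict majority of the neighbors are legitimate. The algorithm reuses earlier messages as masks, through rank-one weights that differ in the two directions of an edge. The lower bound covers all linear protocols and, with entropy in place of dimension, arbitrary protocols on independent uniform finite-field inputs. Without eavesdropping, the formula still holds for $k=1$, on triangle-free graphs, and for linear protocols on complete graphs. On every $\Delta$-regular graph the threshold then remains within $O(\sqrt{\Delta\log\Delta})$ of $\Delta/2$.

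## 1. Introduction

Average consensus lets a network compute the mean of its agents' data through local exchanges. The data are often long vectors, such as trajectories or model parameters, that their owners do not wish to disclose. The usual protection without encryption spends fresh random numbers on every coordinate. It is therefore natural to ask whether a fixed amount of secret state can protect a vector of any length.

Pan, Shao, Lu, Mesbahi, Li and Xi [1] proposed a scheme with this appearance. Each agent appends three virtual entries to its state and communicates through low-rank matrix weights. An agent with one legitimate neighbor is protected, whatever the dimension $d$. However, the virtual entries are not the only secrets. The privacy proof also varies the first-step matrices on edges between legitimate agents, each of which has $(d+3)^2$ hidden entries. The rule for choosing those matrices also depends on which neighbors are curious. This leaves open what lifting achieves by itself, with public weights and unknown adversaries.

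### Literature Review

Exact consensus with privacy has been obtained from correlated noise [2] and from state decomposition [3]. Cancelling masks exchanged between neighbors appear in [4, 5, 6].

The randomness needed for private summation has mostly been studied under *joint* privacy, where a coalition learns nothing beyond the sum. Against $n-2$ colluding agents, $(n-1)(n-2)/2$ random symbols per coordinate are necessary and sufficient [7]. Goyal, Ishai and Song [8] proved a lower bound quadratic in the coalition size. Zhao and Sun [9] found optimal key rates using generically precoded shared keys. Sun [10] determined the communication and randomness region of interactive summation on the complete graph. Weaker requirements have been treated for summation at a server with keys supplied in advance [11, 12].

Using data to hide other data is the idea behind weakly secure network coding [13]. Earlier messages have also served as keys on wiretap channels [14]. Our algorithm combines this idea with precoded pairwise masks. To our knowledge, the networks on which the individual guarantee of [1, 3] can be met with boundedly many secrets have not been identified before.

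**Contributions.** For a connected graph $G=(V,E)$ with at least $k+2$ agents, define

$$r=r(G,k)=\max_{\emptyset\neq U\subseteq V}\frac{|E(U)|-k(|U|-1)}{k|U|}\ \ge 0, \tag{1}$$

where $E(U)$ is the set of edges inside $U$. We prove the following.

1. With public weights, $rd+O(1)$ virtual entries per agent protect every agent that has $k$ legitimate neighbors, even if all links other than those $k$ are overheard. Fewer than $rd$ entries never suffice (Theorems 1–3).
2. In this model, bounded lifting is possible exactly when $G$ is a union of $k$ forests. Then $k$ virtual entries suffice, and privacy adds only $|E|$ scalar messages to ordinary tree aggregation (Corollary 1).
3. The majority threshold on regular graphs is not an artifact of eavesdropping. Against coalitions alone, a $\Delta$-regular graph needs lifting linear in $d$ whenever $2k\le\Delta-\sqrt{\Delta\ln\Delta}$ (Theorem 4). On complete graphs, (1) remains exact for linear protocols (Theorem 5).

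These results have two immediate implications for the design in [1]. With public weights, its one-neighbor guarantee requires lifting linear in $d$ on every graph that contains a cycle. On the other hand, three virtual entries do suffice on planar graphs for agents with three legitimate neighbors.

The model is given in §2 and the algorithm in §3. Consensus and privacy are analyzed in §4 and §5, and the lower bounds are proved in §6. An example follows in §7, and §8 concludes.

## 2. Notation and Problem Formulation

Let $G=(V,E)$ be a simple graph with $n$ agents and maximum degree $\Delta$. For $U\subseteq V$, let $\partial U$ be the set of edges with exactly one end in $U$, and put $O(U)=E\setminus E(U)$. We write $\partial i$ for $\partial\{i\}$, and $U+i$, $U-i$ for adding or removing an agent.

The *arboricity* of $G$ is the least number of forests that partition $E$. By Nash-Williams' theorem [15], it is at most $k$ if and only if $|E(U)|\le k(|U|-1)$ for all nonempty $U$. This is the condition $r=0$.

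**Assumption 1.** $G$ is connected, $k\ge1$, and $n\ge k+2$.

The field $\mathbb K$ is $\mathbb R$ or $\mathbb F_q$. Agent $i$ holds an input $x_i\in\mathbb K^d$ and a virtual state $z_i$. We put $w_i=(x_i,z_i)$, $w_U=(w_i)_{i\in U}$, $s_U=\sum_{i\in U}x_i$ and $s=s_V$.

### 2.1 Matrix-weighted Average Consensus

Let $z_i\in\mathbb K^{d'}$, and start the lifted state at $\tilde x_i(0)=w_i$. At step $t$, agent $j$ sends $A_{ij}(t)\tilde x_j(t)$ to its neighbor $i$. Each agent adds what it receives and subtracts what it sends:

$$\tilde x_i(t+1)=\tilde x_i(t)+\sum_{j:\,ij\in E}\big(A_{ij}(t)\tilde x_j(t)-A_{ji}(t)\tilde x_i(t)\big). \tag{2}$$

The sum of the states is conserved. The update in [1] is the case $A_{ij}=A_{ji}$. We do not impose this equality or semidefiniteness, but all weights are public.

### 2.2 General Protocols

The lower bounds apply beyond (2). A *protocol* is a sequence of messages $M_1,M_2,\dots$, sent along edges in a publicly fixed order. Each message is a function of its sender's $w_i$ and of the messages that the sender received earlier. The protocol is *correct* if, for every agent $i$, the state $w_i$ and the messages received by $i$ determine $s$.

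For $A\subseteq E$, let $\Pi_A^t$ be the list of those among the first $t$ messages that travel on $A$. Let $\Pi_A$ be the list of all messages on $A$. We treat two classes together.

- **Linear protocols.** Here $z_i\in\mathbb K^{d'}$, and messages are linear with public coefficients. For a family $Y$ of linear forms in $w_V$, let $H(Y)$ be its rank. This class includes (2) with asymptotic convergence. Finitely many messages span all the forms on each edge, so we may truncate such a protocol after finitely many messages.
- **Finite protocols.** Here $\mathbb K=\mathbb F_q$, and finitely many messages are computed by arbitrary functions. Let $H$ be entropy in base $q$. The $x_i$ are uniform, the $z_i$ are finitely valued with $H(z_i)\le d'$, and all are independent. Any secret random weights count as part of the $z_i$.

In both classes $H$ is monotone and submodular. Thus $H(X\mid Y)=H(X,Y)-H(Y)$ and the conditional mutual information $I$ obey the usual rules.

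### 2.3 Attacker Model and Privacy Definition

Curious agents follow the protocol and pool their observations. A *$k$-star* $(b,N,F)$ consists of an agent $b$, a set $N$ of $k$ neighbors of $b$, and the set $F$ of edges from $b$ to $N$.

**Definition 1.** A protocol is *$k$-private* if every $k$-star satisfies

$$H\big(x_b\mid w_{V\setminus(N+b)},\ \Pi_{O(N+b)}\big)=d.$$

It is *strongly $k$-private* if this holds with $\Pi_{E\setminus F}$ in place of $\Pi_{O(N+b)}$.

In the first notion, everyone outside $N+b$ colludes. In the second, the links between members of $N$ are overheard as well. The notions coincide if $k=1$ or if $G$ has no triangle. A single protocol must handle all stars, so it cannot depend on who is curious.

**Remark 1.** For a linear protocol, the condition says that every value of $x_b$ is consistent with the observations. This is the privacy definition of [1]. For a finite protocol, it says that $x_b$ is independent of the observations. It does not exclude learning relations among several agents' inputs.

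### 2.4 Objectives

We seek the least $d'$ for which a correct protocol with either privacy property exists.

## 3. Algorithm Design

A message that crosses a hidden edge is a secret shared by the two ends of that edge. The algorithm processes the coordinates in blocks and uses the messages of one block as masks for the next. Virtual entries start this process and supply the masks that the messages cannot.

### 3.1 Agent State Lifting

Choose an integer $\mu\ge1$ such that $f=\mu kr$ is an integer, taking $\mu=1$ if $r=0$. Put $m=\mu k$, and replace each edge by $\mu$ parallel *copies*. A *pseudoforest* is a set of copies that can each be assigned to one of its own ends, with no agent assigned twice.

**Lemma 1.** The copies can be partitioned into $m$ forests and $f$ pseudoforests.

*Proof.* The matroid partition theorem [16] states that a set splits into independent sets of given matroids if and only if each subset has size at most the sum of its ranks. Forests and pseudoforests are the independent sets of two matroids whose ranks add over connected components. A connected set $A$ of copies with vertex set $U$ has ranks $|U|-1$ and $\min\{|A|,|U|\}$.

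If $A$ is a tree, the required inequality is immediate. Otherwise $|A|\geq|U|$, and (1) gives

$$|A|\le\mu|E(U)|\le m(|U|-1)+f|U|.\qquad\square$$

Fix a root $o$, and extend the $m$ forests to spanning trees $T_1,\dots,T_m$ of $G$ rooted at $o$. The *tail* of a forest copy is its child end in the corresponding tree. The tail of a pseudoforest copy is its assigned end. Each agent is the tail of at most $m$ forest copies and at most $f$ pseudoforest copies.

Divide the $d$ coordinates into $B=\lceil d/m\rceil$ consecutive blocks of length $m$, the last possibly shorter. Give each agent

$$d'=m+fB\le rd+m+f \tag{3}$$

virtual entries. If $r=0$, then $d'=k$.

### 3.2 Dynamic Matrix-valued Edge Weight

Suppose that $\mathbb K=\mathbb R$ or $q\ge2\mu\Delta$. Greedily assign $\alpha_c\in\mathbb K$ to each copy $c$, so that copies with a common end receive different values. Put

$$g_c=(1,\alpha_c,\dots,\alpha_c^{m-1})^\top .$$

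Any $m$ of these vectors at one agent form a basis of $\mathbb K^m$. Let $g_c^{[\tau]}\in\mathbb K^d$ be $g_c$ placed in block $\tau$, truncated if necessary, with zeros elsewhere. Set $g_c^{[B+1]}=0$, and let $e_a$ be the $a$-th unit vector of $\mathbb K^d$.

A *push* from $i$ to $j$ with a public vector $u\in\mathbb K^d$ works as follows. Agent $i$ sends one specified entry $\theta$ of its current lifted state. It subtracts $\theta u$ from its $d$ nonvirtual entries, and $j$ adds $\theta u$ to its own. This is a step of (2) with a single nonzero weight, of rank one. Virtual entries never change.

**Algorithm 1.**

1. *Keys.* For each forest copy $c$, its tail pushes an unused virtual entry along $c$ with vector $g_c^{[1]}$. For each pseudoforest copy $c$ and each $\tau\le B$, its tail pushes an unused virtual entry along $c$ with vector $g_c^{[\tau]}$.
2. *Collection.* Process $a=1,\dots,d$ in order. Suppose that $a$ is the $\ell$-th coordinate of block $\tau$. With children acting before their parents, each agent other than $o$ pushes its current entry $a$ to its parent in $T_\ell$. The vector is $e_a+g_c^{[\tau+1]}$ if that edge is a copy $c$ in the $\ell$-th forest, and $e_a$ otherwise.
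3. *Distribution.* Over $\mathbb R$, proceed down $T_1$, one coordinate at a time. An agent holding $js/n$ pushes the fraction $j'/j$ of it to a child whose subtree has $j'$ agents. Over $\mathbb F_q$, simply forward $s$ down $T_1$.

## 4. Average Consensus Analysis

**Theorem 1.** Algorithm 1 is correct. Over $\mathbb R$, the nonvirtual state of every agent equals $s/n$ after finitely many steps. At most $2(n-1)d+nd'$ scalars are sent, and exactly $2(n-1)d+|E|$ if $r=0$.

*Proof.* Every push conserves the sum of the nonvirtual states. Once coordinate $a$ has been collected, it is zero at all agents except $o$. Later collection vectors vanish in coordinate $a$, so it stays zero. After the second phase, the root therefore holds $s$ and all other agents hold zero. The third phase delivers $s/n$ over $\mathbb R$, and $s$ over $\mathbb F_q$.

Each of the last two phases sends $(n-1)d$ scalars. The first sends at most one scalar per virtual entry, and one per edge if $r=0$. $\square$

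## 5. Privacy-preserving Analysis

**Theorem 2.** Algorithm 1 is strongly $k$-private.

Number the pushes of the first two phases by $t$, and let $u_t$ be their vectors. Put $\epsilon_{it}=1$ if $i$ sends push $t$, $\epsilon_{it}=-1$ if $i$ receives it, and $\epsilon_{it}=0$ otherwise. The next lemma shows that each transmitted scalar can be changed alone, by changing only the two agents who see it.

**Lemma 2.** Let the scalars $\xi_t$ be arbitrary. Give agent $i$ the input

$$\hat x_i=\sum_t\epsilon_{it}\xi_tu_t .$$

Set the virtual entry read by key push $t$ to $\xi_t$, and all other virtual entries to zero. Then $\sum_i\hat x_i=0$, and push $t$ transmits $\xi_t$ for every $t$.

*Proof.* The inputs sum to zero because each push has one sender and one receiver. Suppose that the pushes before $t$ transmitted the claimed values. The nonvirtual state of the sender $i$ of push $t$ is then

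$$\xi_tu_t+\sum_{t'>t}\epsilon_{it'}\xi_{t'}u_{t'}. \tag{4}$$

A key push transmits $\xi_t$ by construction.

Consider a collection push of coordinate $a$. Agent $i$ has already heard from its children for this coordinate. Every later push involving $i$ thus collects a later coordinate, and its vector vanishes in coordinate $a$. Since $u_t$ has entry $1$ there, entry $a$ of (4) is $\xi_t$. $\square$

*Proof of Theorem 2.* Fix a $k$-star $(b,N,F)$. We first show that the vectors $u_t$ of the pushes on $F$ span $\mathbb K^d$.

There are $m$ copies on $F$, and their vectors $g_c$ form a basis of $\mathbb K^m$. For each such copy $c$ and each block $\tau$, some push along $c$ has vector either $g_c^{[\tau]}$ or $g_c^{[\tau]}+e_a$ with $a$ in block $\tau-1$. Only the first form occurs for $\tau=1$. By induction on $\tau$, the span contains all vectors supported on blocks $1,\dots,\tau$.

Given $v\in\mathbb K^d$, we can therefore choose $\xi_t$, vanishing for pushes outside $F$, such that $\hat x_b=v$. Add the initial condition of Lemma 2 to any actual initial condition. This changes $x_b$ by $v$ and changes no state outside $N+b$. In the first two phases, it changes no message outside $F$. It also preserves $s$, and hence every message of the third phase.

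Thus the conditional rank of $x_b$ is $d$. Over $\mathbb F_q$ with uniform virtual states, entropy equals rank, so the conclusion holds in both classes. $\square$

**Remark 2.** The proof also compares two fixed input profiles, without any prior on the inputs. Let $\hat z$ be the change in the virtual states. Over $\mathbb F_q$ with uniform virtual states, the profiles $x$ and $x+\hat x$ give identically distributed observations. Over $\mathbb R$ with independent $\mathcal N(0,\sigma^2)$ virtual entries, their Kullback–Leibler divergence is at most $\|\hat z\|^2/(2\sigma^2)$. We make no claim about numerical conditioning as $d$ grows.

## 6. Necessary Dimension of the Virtual State

### 6.1 Collusion with Eavesdropping

**Theorem 3.** Every correct, strongly $k$-private protocol, linear or finite, satisfies $d'\ge rd$.

We need two auxiliary results. The first rests on the standard fact that interaction preserves conditional independence; see [17].

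**Lemma 3.** Consider a correct protocol, and let $\emptyset\ne U\subsetneq V$.

(a) $I(w_U;w_{V\setminus U}\mid\Pi^t_{\partial U})=0$ for all $t$.

(b) $\Pi_{\partial U}$ determines $s_U$ and $s$. In particular, $\Pi_{\partial i}$ determines $x_i$.

(c) Put $\nu_t=H(M_t\mid\Pi_E^{t-1})$. If $i$ sends $M_t$, then $H(M_t\mid\Pi_A^{t-1})=\nu_t$ for every $A\supseteq\partial i$.

(d) At time $t$, the quantity $H(w_i\mid\Pi^t_{\partial i})$ falls by $\nu_t$ if $i$ sends $M_t$, and is otherwise unchanged. Hence the $\nu_t$ of the messages sent by one agent sum to at most $d+d'$.

*Proof.* The initial states on one side of a cut, together with the messages that have crossed it, determine everything that side has sent and its next message. Each crossing message is thus a function of one side's states and the earlier crossing messages. Conditioning on it cannot increase the mutual information in (a), which is initially zero.

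By correctness, $s_U=s-s_{V\setminus U}$ is determined by $w_{V\setminus U}$ and $\Pi_{\partial U}$. It is also determined by $w_U$. Hence

$$H(s_U\mid\Pi_{\partial U})\le I(w_U;w_{V\setminus U}\mid\Pi_{\partial U})=0.$$

The same holds for $s_{V\setminus U}$, which proves (b).

Given $\Pi_{\partial i}^{t-1}$, a message sent by $i$ is a function of $w_i$, while $\Pi_E^{t-1}$ is a function of $w_{V-i}$. So (a) implies (c).

For a message on $\partial i$, the fall in (d) is $I(w_i;M_t\mid\Pi_{\partial i}^{t-1})$. This equals $\nu_t$ if $i$ is the sender, by (c). It is zero if $i$ is the receiver, by (a). $\square$

**Lemma 4.** For $A\subseteq E$ and any conditioning variable $Y$, there are numbers $(y_e)_{e\in A}$ such that

$$\sum_{e\in A}y_e=H(\Pi_A\mid Y),\qquad \sum_{e\in F}y_e\ge H(\Pi_F\mid\Pi_{A\setminus F},Y)\quad\text{for all }F\subseteq A .$$

*Proof.* Order $A$, and put $y_e=H(\Pi_e\mid(\Pi_{e'})_{e'<e},Y)$. Both claims follow from the chain rule, since further conditioning cannot increase $H$. $\square$

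*Proof of Theorem 3.* Assume $r>0$, and let $U$ attain the maximum in (1). Then $|U|\ge2$ and $|E(U)|=k(1+r)|U|-k$. Applying (1) to $U-b$ shows that every $b\in U$ has at least $k(1+r)$ neighbors in $U$.

Apply Lemma 4 with $A=E(U)$ and $Y=(\Pi_{O(U)},s)$. Consider a $k$-star $(b,N,F)$ inside $U$. Some agent of $V$ lies outside $N+b$, so $\Pi_{E\setminus F}$ determines $s$ by Lemma 3(b). Since $\Pi_E$ determines $x_b$, privacy gives

$$\sum_{e\in F}y_e\ge H(\Pi_F\mid\Pi_{E\setminus F})\ge H(x_b\mid\Pi_{E\setminus F})=d .$$

Averaging over the stars at $b$ shows that the mean of $y_e$ on the edges of $E(U)$ at $b$ is at least $d/k$. Summing over $b$ gives

$$H(\Pi_{E(U)}\mid Y)\ge |E(U)|\,d/k .$$

On the other hand, $w_U$ and $Y$ determine $\Pi_{E(U)}$, and $Y$ determines $s_U$. Therefore

$$H(\Pi_{E(U)}\mid Y)\le H(w_U\mid s_U)\le |U|(d+d')-d .$$

The two inequalities give $d'\ge rd$. $\square$

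**Corollary 1.** Over $\mathbb R$ or a sufficiently large finite field, the least $d'$ that permits a correct, strongly $k$-private protocol is $rd+O(1)$. The constant depends only on $G$ and $k$. This least value is bounded in $d$ if and only if $G$ has arboricity at most $k$, and it is then at most $k$. For a $\Delta$-regular graph, the condition is $2k>\Delta$.

*Proof.* Combine (3) with Theorems 1–3. For the last statement, suppose first that $2k\ge\Delta+1$. Then

$$|E(U)|\le\tfrac12|U|\min\{\Delta,|U|-1\}\le\tfrac12(\Delta+1)(|U|-1)\le k(|U|-1),$$

so $r=0$. If $2k\le\Delta$, taking $U=V$ gives $r\ge\frac{\Delta}{2k}-1+\frac1n>0$. $\square$

### 6.2 Collusion without Eavesdropping

Corollary 1 applies to $k$-privacy when $k=1$ or $G$ has no triangle. Otherwise, legitimate neighbors of $b$ can share secrets with each other and forward them to $b$. The next theorem limits what this can achieve.

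**Theorem 4.** Suppose that $G$ has a subgraph of minimum degree $\delta\ge2k$. Every correct, $k$-private protocol, linear or finite, satisfies

$$d+d'\ \ge\ \frac{\delta}{2k}\Big(1-e^{-(\delta-2k)^2/(2\delta)}\Big)\,d. \tag{5}$$

In particular, $d'$ grows linearly with $d$ if $2k\le\delta-\sqrt{\delta\ln\delta}$.

For a set $L$ of legitimate agents and $b\in L$, define

$$\rho_b^t(L)=H(\Pi^t_{\partial b}\mid\Pi^t_{O(L)}),$$

and let $\rho_b(L)$ be its final value. This measures the hidden part of $b$'s transcript. Forwarding a secret helps a legitimate receiver, but it costs the sender the same amount if the receiver is curious. The next lemma makes this precise.

**Lemma 5.** Let $U\subseteq V$ and $0<p\le\frac12$. Let $L$ contain each agent of $U$ independently with probability $p$. Every correct protocol satisfies

$$\sum_{b\in U}\mathbb E\big[\rho_b(L)\mid b\in L\big]\le 2p\,|U|\,(d+d').$$

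*Proof.* Put $\Phi_t=\mathbb E\sum_{b\in L}\rho_b^t(L)$, so that $\Phi_0=0$. Suppose that $M_t$ goes from $i$ to $j$. If $ij\in O(L)$, then for every $b\in L$,

$$\rho_b^t(L)-\rho_b^{t-1}(L)=-I\big(M_t;\Pi_{\partial b}^{t-1}\mid\Pi_{O(L)}^{t-1}\big)\le0. \tag{6}$$

Thus $\Phi$ can increase only if $i,j\in U$. In that case, condition on $K=L\setminus\{i,j\}$ and put

$$\eta=H\big(M_t\mid\Pi^{t-1}_{O(K+i)}\big)\ge\nu_t .$$

There are three cases.

- If $L=K+i+j$, only the terms of $i$ and $j$ change. The term of $i$ rises by $\nu_t$, by Lemma 3(c). The term of $j$ rises by $\eta$, because $\partial j\cup O(L)=O(K+i)$.
- If $L=K+i$, the term of $i$ falls by $\eta-\nu_t$, by (6) and Lemma 3(c). No term rises.
- If $i\notin L$, no term rises, by (6).

The conditional expected change is therefore at most

$$p^2(\nu_t+\eta)-p(1-p)(\eta-\nu_t)=2p^2\nu_t-p(1-2p)(\eta-\nu_t)\le2p^2\nu_t .$$

By Lemma 3(d), the final value of $\Phi$ is at most $2p^2|U|(d+d')$. Dividing by $p$ proves the claim. $\square$

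*Proof of Theorem 4.* Suppose that $b\in L$ has $\ell\ge k$ neighbors in $L$. Apply Lemma 4 with $A=\partial b\cap E(L)$ and $Y=\Pi_{O(L)}$. For a $k$-star with $F\subseteq A$, both $A\setminus F$ and $O(L)$ lie in $O(N+b)$. By Lemma 3(b) and privacy,

$$\sum_{e\in F}y_e\ge H(x_b\mid\Pi_{O(N+b)})=d .$$

Averaging over these stars gives $\rho_b(L)\ge\ell d/k$.

Now use Lemma 5 with $p=\frac12$, taking for $U$ the vertex set of the subgraph. The number of legitimate neighbors of each $b\in U$ stochastically dominates $X\sim\mathrm{Bin}(\delta,\frac12)$. Hence

$$d+d'\ge\frac dk\,\mathbb E\big[X\mathbf 1_{X\ge k}\big]=\frac{\delta d}{2k}\Pr\big[\mathrm{Bin}(\delta-1,\tfrac12)\ge k-1\big].$$

By Hoeffding's inequality, the complementary probability is at most $e^{-(\delta-2k+3)^2/(2(\delta-1))}$. This gives (5).

If $\delta-2k\ge\sqrt{\delta\ln\delta}$, then $\delta\ge3$, and the exponential in (5) is at most $\delta^{-1/2}<(\delta-2k)/\delta$. The coefficient of $d$ in (5) then exceeds one. $\square$

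**Remark 3.** Lemma 5 assumes no privacy property, and $\rho_b(L)$ bounds the hidden part of $x_b$. So if each agent is legitimate independently with probability $p\le\frac12$, a legitimate agent keeps on average at most $2p(d+d')$ of its $d$ dimensions hidden. This holds on every graph.

### 6.3 Complete Graphs

On complete graphs, the gap left by Theorem 4 can be closed for linear protocols.

**Theorem 5.** Let $G=K_n$ and $\kappa=n-1-k$. For every $d\geq1$, a correct, $k$-private linear protocol satisfies

$$\text{(a)}\quad d'\ge rd,\qquad\qquad\text{(b)}\quad d'\ge\frac{\kappa(\kappa+1)}{2n}.$$

*Proof of (a).* Here $r=\max\{0,(n-1)(n-2k)/(2kn)\}$, so we may assume $\kappa\ge k$.

Let $\mathcal C_L$ be the space of transcripts that vanish outside $E(L)$ and come from executions with $s=0$. Write $R(L)=\dim\mathcal C_L$. Let $\beta_b(L)$ and $\gamma_e(L)$ be the dimensions of its projections onto $\partial b$ and onto the edge $e$. The quantity $\gamma_e(L)$ is nondecreasing in $L$. For distinct $b,j\in L$,

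$$R(L)=R(L-b)+\beta_b(L),\qquad \beta_b(L)\ge\beta_b(L-j)+\gamma_{bj}(L). \tag{7}$$

Both relations follow from rank–nullity. For the second, note that $\mathcal C_{L-j}$ vanishes on the edge $bj$.

We also have

$$R(L)\ge\sum_{b\in L}\beta_b(L)-\sum_{e\in E(L)}\gamma_e(L). \tag{8}$$

To see this, choose for each $b\in L$ an element of the projection of $\mathcal C_L$ onto $\partial b$. Agreement on common edges imposes at most $\sum_e\gamma_e(L)$ linear conditions. Given an agreeing choice, start each $b\in L$ as in an execution with $s=0$ that produces its element. Start the other agents at zero. By induction on time, every agent sees its chosen messages. Its observations determine $s$, so $s=0$. Each agreeing choice therefore comes from $\mathcal C_L$, which proves (8).

Let $R_j,\beta_j,\gamma_j$ be the averages over sets $L$ of size $j$ and over their agents or edges. Put $h=k+1$. Privacy and Lemma 3(b) give $\beta_h\ge d$. Each agent of such a set has $k$ edges inside it, so $\gamma_h\ge\beta_h/k$. By (7), $\beta_{h+j}\ge\beta_h+j\gamma_h$. Using (7) and (8),

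$$
\begin{aligned}
R_n&=R_h+\sum_{j=1}^{\kappa}\beta_{h+j}
\ \ge\ n\beta_h+\left[\binom{\kappa+1}{2}-\binom{k+1}{2}\right]\gamma_h\\
&=n\beta_h+\frac{n(\kappa-k)}2\,\gamma_h\ \ge\ \frac{n(n-1)}{2k}\,d .
\end{aligned}
$$

Since $R_n\le n(d+d')-d$, part (a) follows. $\square$

*Proof of (b).* Split all messages into scalars, and call $M_t$ *new* if $\nu_t=1$. Say that agent $i$ *opens* at the first time $t$ with $H(x_i\mid\Pi^t_{\partial i})<d$. By Lemma 3(b) and (d), every agent opens, does so by sending a new message, and sends at most $d'$ new messages beforehand.

Let $a_1,\dots,a_{\kappa+1}$ be the first agents to open, at times $t_1<\dots<t_{\kappa+1}$. Let $\mathcal P$ consist of their opening messages and of all new messages sent by agents before they open. Then $|\mathcal P|\le nd'+\kappa+1$.

Let $Z_j$ be the space of initial conditions for which every message to or from $a_1,\dots,a_{j-1}$ vanishes. On $Z_j$, the forms $\Pi^{t_j}_{\partial a_j}$ have rank at least $\kappa-j+2$. Otherwise at most $\kappa-j+1$ of these messages would span the rest on $Z_j$. Their other ends, together with $a_1,\dots,a_{j-1}$, would form a coalition of size at most $\kappa$ that determines $\Pi^{t_j}_{\partial a_j}$. This would violate the privacy of $a_j$.

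Choose a subspace $Y_j\subseteq Z_j$ of dimension $\kappa-j+2$ on which $\Pi^{t_j}_{\partial a_j}$ is injective. Take $v_j\in Y_j$, not all zero, and let $j$ be the least index with $v_j\neq0$. The sum of these vectors lies in $Z_j$. It produces a nonzero message by time $t_j$, since the later summands produce only zeros on $\partial a_j$.

Its first nonzero message is new, and the sender is not among $a_1,\dots,a_{j-1}$. That sender opens no earlier than $t_j$, so the message belongs to $\mathcal P$. The map $\bigoplus_jY_j\to\mathbb K^{\mathcal P}$ is therefore injective, and

$$\frac{(\kappa+1)(\kappa+2)}2\le nd'+\kappa+1.\qquad\square$$

**Remark 4.** The graph $K_{2k}$ has arboricity $k$, and part (b) gives $d'\ge(k-1)/4$ on it. Thus the bound $k$ in Corollary 1 has the best possible order for linear protocols. Part (b) is a counterpart, for individual privacy, of the quadratic bounds in [7, 8].

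## 7. Example

Take $G=K_4$, $k=2$ and root $4$. The paths $1\!-\!2\!-\!3\!-\!4$ and $3\!-\!1\!-\!4\!-\!2$ partition the edges, so $r=0$ and $d'=2$. Over $\mathbb R$, put $\alpha=0$ on the edges $12,34$, put $\alpha=1$ on $13,24$, and put $\alpha=-1$ on $14,23$.

Let $d=4$, and suppose that agent $4$ is curious and overhears the edge $23$. The key push and the first collection push from $1$ to $2$ have vectors $(1,0,0,0)$ and $(1,0,1,0)$. Those from $3$ to $1$ have vectors $(1,1,0,0)$ and $(0,1,1,1)$. By Lemma 2, changing these four scalars changes $x_1$ by

$$\xi_1(1,0,0,0)+\xi_2(1,0,1,0)-\xi_3(1,1,0,0)-\xi_4(0,1,1,1),$$

which ranges over all of $\mathbb R^4$. Agents $2$ and $3$ absorb the change, and agent $4$ observes no difference. Each further block adds two coordinates and two hidden messages at agent $1$, so no more virtual entries are needed.

## 8. Concluding Remarks

With public weights, and against collusion with eavesdropping, the lifting needed for individual privacy is governed by the density excess (1). It stays bounded exactly when the required number of legitimate neighbors is at least the arboricity. In that range, the messages that compute the average supply all but finitely many of their own masks.

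Two questions remain. The first is the exact rate without eavesdropping on general graphs with triangles. The second is whether the same upper bound can be reached with reciprocal positive semidefinite weights. Our lower bounds cover such public weights, but Algorithm 1 uses one-way pushes and a forest decomposition computed in advance.
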